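# Degree Thresholds for Ultrafast Distributed Coloring: Robust Algorithms and Clique Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halldórsson, Kuhn, Nolin, and Tonoyan solve degree+1 list coloring (D1LC) in $O(\log^* n)$ rounds when all degrees are at least $\log^7 n$. Their guarantee at a node is stated to survive adversarial random bits outside its 2-hop neighborhood. We ask how far the degree can be lowered.

If this adversary may see the bits drawn so far, the exponent cannot go below $1$. At degree $\log^{1-\varepsilon}n$, such an algorithm needs $\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds, even for $(\Delta+1)$-coloring. If radius 2 is replaced by radius 1, the same bound holds at every polylogarithmic degree.

The hard instances are large cliques with small external degree, and on these graphs the exponent $1$ is tight. For cliques of size $s$ and external degree $s^{1/20}$, we also determine the threshold for unrestricted algorithms, which is $(\log n)^{\Theta(1/\log^* n)}$.

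The lower bounds rest on a clique gadget that forces any coloring algorithm to respect a prescribed list. It also shows that an $f(\Delta)+O(\log^* n)$-round algorithm for $(\Delta+1)$-coloring solves D1LC with lists from $\{1,\dots,\Delta+1\}$ in the same time.

## 1 Introduction and Related Work

In the LOCAL model, the nodes of an $n$-node graph of maximum degree at most $\Delta$ exchange unbounded messages in synchronous rounds. In $(\Delta+1)$-coloring, they must properly color the graph from $[\Delta+1]$. In *degree+1 list coloring* (D1LC), each node $v$ must choose from its own list $\Psi_v$ of at least $d_v+1$ colors, where $d_v$ is its degree.

**Ultrafast coloring.** Schneider and Wattenhofer [SW10] showed that $O(\Delta)$ colors can be assigned in $O(\log^* n)$ rounds once $\Delta\ge\log^{1+\varepsilon}n$. Chang, Li, and Pettie [CLP20] used their technique to reduce $(\Delta+1)$-coloring to small components, following the shattering approach of [BEPS16]. Halldórsson, Kuhn, Nolin, and Tonoyan [HKNT22] obtained $O(\log^* n)$ rounds for D1LC at degree $\log^7 n$, and for $(\Delta+1)$-coloring at degree $\log^{2+\varepsilon}n$. They ask whether the degree can be decreased further.

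The bottleneck they identify is in almost-cliques with few external edges, which are colored with the help of *put-aside sets*. They show that put-aside sets of the size they need may not exist below degree roughly $\log^2 n$. This limits their construction, but it is not a round lower bound.

For arbitrary degrees, the best bounds we know of are $\tilde O(\log^{5/3}\log n)$ randomized rounds [GG24] and, for $(\Delta+1)$-coloring, $O(\sqrt\Delta+\log^* n)$ deterministic rounds [FK26].

**Lower bounds.** The $\Omega(\log^* n)$ bound of Linial [Lin92] and Naor [Nao91] concerns cycles. Balliu et al. [BBD+26] recently proved that randomized $O(\Delta)$-coloring of trees takes $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta\log n\})$ rounds. At degree $\log^\beta n$, this bound is a constant for every fixed $\beta>0$. It therefore says nothing about the exponent.

**Robustness.** The main technical theorem of [HKNT22] bounds the failure probability of a node even if the random bits outside its 2-hop neighborhood are adversarial. Guarantees of this kind are the usual input to shattering arguments; see [GHMN26] for a recent study.

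The theorem does not say when the adversary moves, and this matters. If the adversary must fix its bits in advance, every $T$-round algorithm can be made to tolerate it in $O(T)$ rounds. Each node simply uses the XOR of shares sent by all nodes within distance $T+1$.

We therefore let the adversary choose the bits of each round after seeing the honest bits drawn so far. An algorithm that withstands this outside radius $r$ is *$r$-robust* (Definition 1). Our lower bound then also covers an adversary that knows future bits. We neither use nor claim that the algorithm of [HKNT22] is robust in this sense.

### 1.1 Our Contributions

An *$(s,e)$-clique network* is a graph whose nodes are partitioned into cliques of size $s$, with each node having at most $e$ neighbors outside its clique. We write $\mathcal G(s,e)$ for this class and set $\Delta=s-1+e$.

**Theorem 1.**

(a) *Let $r\ge1$ and $\beta>0$ be constants with $\beta\lfloor r/2\rfloor<1$. Every $r$-robust algorithm that $(\Delta+1)$-colors graphs of minimum degree at least $\log^\beta n$, failing at each node with probability at most $1/n$, needs $\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds. This holds on $\mathcal G(s,\lfloor s^\delta\rfloor)$, for $s=\lceil\log^\beta n\rceil+1$ and any fixed $\delta>0$.*

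(b) *For every $\beta>1$ there is a $\delta>0$ such that D1LC on $\mathcal G(s,e)$, with $s\ge\log^\beta n$ and $e\le s^\delta$, has a 2-robust $O(1)$-round algorithm that fails at each node with probability at most $1/n$.*

So with radius 2, the exponent $7$ cannot be replaced by anything below $1$. With radius 1, no exponent works. With any constant radius, some fixed power of $\log n$ is necessary.

Without robustness, the same graphs can be colored at much smaller degree.

**Theorem 2.** *Fix $\delta\in(0,1/20]$, and let $s\ge(\log\log n)^6$ and $e=\lfloor s^\delta\rfloor$. On $\mathcal G(s,e)$, D1LC can be solved w.h.p. in $O(1+\log_s\log n)$ rounds. On the same class, $(\Delta+1)$-coloring w.h.p. needs $\Omega(\min\{\log s/\log\log s,\ \log_s\log n\})$ rounds.*

The bounds match for $s\ge2^{\sqrt{\log\log n\cdot\log\log\log n}}$. In particular, $O(\log^* n)$ rounds suffice for all $s\ge(\log n)^{1/\log^* n}$, and this threshold cannot be replaced by $(\log n)^{o(1/\log^* n)}$. At degree $\log^\varepsilon n$, constant time suffices. Thus Theorems 1 and 2 separate robust from unrestricted algorithms.

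Our gadget also answers a question about the problem itself. D1LC with lists inside $[\Delta+1]$ is the problem left over by a partial $(\Delta+1)$-coloring. As a function of $\Delta$, it is no harder than coloring from scratch.

**Theorem 3.** *Suppose $(\Delta+1)$-coloring can be solved w.h.p. in $f(\Delta)+O(\log^* n)$ rounds. Then, for $3\le\Delta\le n$, D1LC with all lists contained in $[\Delta+1]$ can be solved deterministically in $f(\Delta)+O(\log^* n)$ rounds.*

We do not determine the threshold for unrestricted algorithms on general graphs. Theorem 1(a) needs robustness, and our algorithms need the clique structure.

## 2 Technical Overview

**A clique can impose a list.** In a clique network, a clique uses all but $e$ of the $\Delta+1$ colors. So for any set $P$ of $e+1$ colors, some node of the clique is colored from $P$.

Consider a game in which one player controls what lies behind the external edges of a node $v$, and another controls the rest of the graph. If the first player could keep $v$ out of $P$, then $s$ copies of that strategy would keep the whole clique out of $P$. Hence the second player can force $v$ into $P$.

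We attach this strategy as a gadget to every node of a graph of degree $e$, and obtain an $(e+1)$-coloring of that graph. The lower bound of [BBD+26] then applies.

Playing strategies against each other is Marks's determinacy method [Mar16], brought to LOCAL in [BCG+22]. We use it to build a reduction. Moves are sets of labelings of prescribed probability, as in randomized round elimination [BFH+16].

**Robustness can be amplified.** The gadget applies only to algorithms whose failure probability is below $\exp(-\Delta^{\Theta(T)})$. A robust algorithm can be brought to this level.

In each round, the danger to a node depends on few random variables. Each variable draws many candidate values, and we delete a maximal disjoint family of dangerous combinations. This works once $\log(1/p)$, where $p$ is the failure probability, slightly exceeds the number of variables. Keeping lists of candidates goes back to [Lin92, FHK16], and the bound on disjoint families follows Erdős and Tetali [ET90].

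A 2-hop neighborhood has about $\Delta^2$ nodes in a tree, but only $\Delta^{1+O(\delta)}$ in a clique network with $e=s^\delta$. This is why the gadget yields exponent $1$, where trees would yield $1/2$.

**The algorithm.** We combine put-aside sets [HKNT22] with sampled palettes [ACK19]. Both require random sets with few conflicts. On small components, the same deletion step ensures that no nearby group of nodes has many conflicts on average. A peeling process in the style of [BE10] then bounds the loss of each node.

## 3 Preliminaries and Definitions

Let $q=\Delta+1$. Nodes know $\Delta$ and an upper bound $n$ on the number of nodes. They have distinct IDs from a polynomial range that contains $[n]$. W.h.p. means with probability at least $1-1/n$. Algorithms use finitely many random bits.

Let $B_t(v)$ be the subgraph induced by the nodes within distance $t$ of $v$. It has at most $q^t$ nodes. We identify a $T$-round algorithm with a function of $B_T(v)$, which changes round counts by at most one. We write $\exp$ for the exponential function and reserve $e$ for the external degree.

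For $\mathcal G(s,e)$ we always assume that $s$ is large and $e\le s^{1/20}$. Nodes can then find their cliques by counting common neighbors. A ball $B_t(v)$ in such a network is also a ball in a member of $\mathcal G(s,e)$ with at most $q^{t+1}$ nodes: keep the cliques that meet it.

**Definition 1 (Robustness).** A node *succeeds* if it outputs a color from its list that no neighbor outputs. For a node $v$, consider the following execution. In each round, the nodes of $B_r(v)$ draw their random strings for that round. An adversary, who sees all strings so far, then chooses the strings of all other nodes for that round.

An algorithm is *$r$-robust with failure probability $p$* if, on every instance and against every adversary, each node $v$ succeeds with probability at least $1-p$.

**Definition 2 (Rule).** Give each node an independent uniform label from a finite set. A *$T$-round rule* for a graph class maps the labeled ball $B_T(v)$, without IDs, to an output in $[q]\cup\{\bot\}$. Under no labeling may adjacent nodes receive the same color. The *error* of the rule is the supremum of $\Pr[v\text{ outputs }\bot]$ over all graphs of the class, of any size, and all nodes $v$.

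**Observation 1.** *A $T$-round w.h.p. algorithm for $(\Delta+1)$-coloring, on $\mathcal G(s,e)$ or on all graphs of maximum degree at most $\Delta$, yields a $(T+1)$-round rule with error at most $2q^{2T+2}/n$.*

*Proof.* Let a label consist of a random ID from $[n]$ and a random string. A node outputs its simulated color, unless it sees a repeated ID or a neighbor with the same color. In those cases it outputs $\bot$. If $q^{T+2}\le n$, a ball with distinct IDs is part of a legal instance, and the bound follows. Otherwise the bound exceeds $1$. ∎

We use two known results.

**Fact 1** ([BBD+26]). *There is a $c_0>0$ such that, for all large $e$ and all $N$, the following holds. Deterministically $(e+1)$-coloring $N$-node trees of maximum degree at most $e$, with IDs at most $N^3$, takes at least $c_0\min\{\log e/\log\log e,\ \log_eN\}-1$ rounds.*

**Fact 2** (Shattering [BEPS16, CLP20]). *Suppose each node is bad with probability at most $\Delta^{-C}$, for a large enough constant $C$. Suppose also that this event is determined by the random bits within distance 2. Then, w.h.p., every component of bad nodes has size at most $\Delta^{O(1)}\log n$.*

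## 4 Forcing a List with a Clique

**Lemma 1 (Forcing).** *Let $q\ge4$ and $\lambda\ge1$. Let $A$ be a $T$-round rule with error at most $\exp(-\lambda q^{2T+3})$.*

(a) *If $A$ is a rule for all graphs of maximum degree at most $\Delta$, there is a $T$-round randomized algorithm for D1LC with lists in $[q]$. It never gives adjacent nodes the same color, and it colors each node from its list with probability at least $1-2\exp(-\lambda)$.*

(b) *If $A$ is a rule for $\mathcal G(s,e)$, the same holds for $(e+1)$-coloring graphs of maximum degree at most $e$.*

We prove both parts together. In part (b), every list is $[e+1]$.

### 4.1 The Game

For a list $P$, let $s_P=q+1-|P|$. A *$P$-branch* is a finite connected rooted graph in which the root has at most $|P|-1$ neighbors and all other nodes have degree at most $\Delta$. In part (b) we have $s_P=s$. There we also require the non-root nodes to be partitioned into $s$-cliques, with each node having at most $e$ neighbors outside its clique.

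Joining the roots of $s_P$ disjoint $P$-branches into a clique gives a graph on which $A$ is defined.

*Layer $t$* of a branch consists of the nodes at distance $t$ from the root. Its *shape* is a numbering of these nodes together with their edges to layers $0,\dots,t$. A shape is *legal* if some $P$-branch has this shape and all the earlier ones.

The game for $P$ builds $s_P$ branches with joined roots, in steps $t=0,\dots,T$. In step $t$:

1. The *challenger* chooses a legal shape for layer $t$ of the first branch, and labels it.
2. The *builder* does the same for layer $t$ of all other branches.

The final position determines the $T$-ball of the challenger's root, and hence its output under $A$.

Let $\theta_t=\exp(-2\lambda(4q)^t)$. We define *safe* positions by backward induction.

- A final position is safe if the challenger's root outputs a color in $P$.
- A challenger move in step $t$ is *answerable* if the builder has legal shapes for which more than a $\theta_t^{2q}$ fraction of the labelings lead to safe positions.
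- A position before step $t$ is safe if, for every legal challenger shape, less than a $\theta_t$ fraction of its labelings are unanswerable.

**Claim 1.** *The initial position is safe.*

*Proof.* Suppose not. We grow $s_P$ branches and let each act as the challenger in its own game, with the other branches supplying the builder's moves.

Suppose all $s_P$ positions are unsafe before step $t$. For each branch, choose a shape for which at least a $\theta_t$ fraction of the labelings are unanswerable. Label all new nodes uniformly and independently.

All moves are unanswerable with probability at least $\theta_t^{q}$. For a fixed branch, the probability that its move is unanswerable and its next position is nevertheless safe is at most $\theta_t^{2q}$. So all positions stay unsafe with probability at least $\theta_t^q-q\theta_t^{2q}\ge\theta_t^{2q}$.

Hence all final positions are unsafe with probability at least
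$$\prod_{t=0}^T\theta_t^{2q}\ \ge\ \exp\bigl(-2\lambda(4q)^{T+1}\bigr)\ \ge\ \exp\bigl(-2\lambda q^{2T+2}\bigr).\tag{1}$$
In that event no root has a color in $P$. The $s_P$ roots form a clique, and only $s_P-1$ colors lie outside $P$. So some root outputs $\bot$.

On the other hand, the layers contain at most $z=q^{T+1}$ nodes in total, so there are at most $2^{z^2}$ sequences of shapes. For a fixed sequence, the probability that it arises and some root outputs $\bot$ is at most $q$ times the error of $A$. The event in (1) therefore has probability at most
$$2^{z^2}q\exp(-\lambda q^{2T+3})<\exp(-2\lambda q^{2T+2}),$$
a contradiction. ∎

### 4.2 The Simulation

Let $H$ be the input graph. Each node $v$ draws a uniform label and plays the builder in the game for $\Psi_v$, with $v$ itself as the challenger's root. The branches it builds form the *gadget* of $v$. Let $\hat H$ be $H$ with all gadgets attached.

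The challenger's branch in the game of $v$ is the component of $v$ in $\hat H$ after the gadget of $v$ is removed. Nodes in its layers are numbered using the IDs of $H$.

Write $(w,j)$ for the move of $w$ in step $j$. For $w\ne v$, the nodes of this move lie at distance $\operatorname{dist}_H(v,w)+1+j$ from $v$. So layer $t$ in the game of $v$ consists of

- the nodes of $H$ at distance $t$ from $v$, and
- the moves $(w,j)$ with $w\neq v$ and $\operatorname{dist}_H(v,w)+1+j=t$.

These moves have $j\le t-2$, so all games can proceed step by step. The challenger's shapes are legal: if every unfinished branch is completed arbitrarily, the challenger's side of $v$ becomes a $\Psi_v$-branch.

If the challenger's move in step $t$ is answerable, $v$ chooses shapes that witness this. It labels them uniformly among the labelings that lead to safe positions. Otherwise it chooses fixed legal shapes and uniform labels. Finally, $v$ outputs the value of $A$ at $v$ in $\hat H$.

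By induction on $j$, the move $(w,j)$ is determined by the IDs, lists, and random choices in the $j$-ball of $w$ in $H$. So the output of $v$ is determined by its $T$-ball in $H$. Completing all gadgets turns $\hat H$ into a graph on which $A$ is defined, so adjacent nodes never receive the same color.

It remains to show that the game of $v$ is likely to stay safe. Condition on all labels and moves that make up its position before step $t$.

A move $(w,j)$ in this position or in layer $t$ depends only on fresh randomness and on items of this position. For $w\ne v$, this holds because everything $w$ has seen by its step-$j$ move lies within distance $\operatorname{dist}_H(v,w)+j\le t-1$ of $v$, or is an earlier move of $w$. For $w=v$ it is immediate.

Hence the shape of layer $t$ is now fixed, and its parts are labeled independently. Nodes of $H$ have uniform labels. Each move $(w,j)$ is uniform on a set of labelings of density at least $\theta_j^{2q}$. At most $\Delta^i$ nodes $w$ are at distance $i$ from $v$. So the labeling of layer $t$ has density at most
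$$\prod_{i=1}^{t-1}\theta_{t-1-i}^{-2q\Delta^i}\ \le\ \exp\Bigl(\lambda(4q)^t\sum_{i\ge1}4^{-i}\Bigr)\ \le\ \theta_t^{-1/2}$$
with respect to the uniform distribution.

From a safe position, the challenger's move is therefore unanswerable with probability at most $\theta_t^{1/2}$. If it is answerable, the next position is safe. By Claim 1, the final position is unsafe with probability at most $\sum_t\exp(-\lambda(4q)^t)\le2\exp(-\lambda)$. This proves Lemma 1. ∎

### 4.3 Consequences

**Proof of Theorem 3.** If $f(\Delta)\ge n$, the nodes can gather the whole graph, so assume otherwise. Apply Observation 1 to the given algorithm with size bound $n'=2^{2^{n^2}}$. Since $\log^* n'=\log^* n+O(1)$, this gives a rule with $T=f(\Delta)+O(\log^* n)$ rounds.

For $\lambda=n^3$ we have $\lambda q^{2T+3}=2^{O(n\log n)}$, so the error is small enough for Lemma 1(a). There are $2^{O(n^2)}$ instances with at most $n$ nodes. By a union bound, as in [CKP19], some fixed assignment of random choices to IDs succeeds on all of them. ∎

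**Proposition 1.** *There are a constant $c>0$ and an integer $C$ such that, for all large $e$ and all $T\le c\log e/\log\log e$, every $T$-round rule for $\mathcal G(s,e)$ has error greater than $\exp(-q^{C(T+1)})$.*

*Proof.* Let $c=c_0/2$, $N=e^{\lceil(T+3)/c_0\rceil}$, and $\lambda=2N^2$. For a suitable constant $C$ we have $\lambda q^{2T+3}\le q^{C(T+1)}$. A rule violating the proposition would therefore satisfy Lemma 1(b).

There are at most $\exp(N^2)$ pairs consisting of an $N$-node tree with IDs at most $N^3$ and one of its nodes. Fixing the random choices of each ID gives a deterministic algorithm that $(e+1)$-colors all such trees of maximum degree at most $e$. It takes at most $T+1$ rounds, while Fact 1 requires at least $T+2$. ∎

**Proof of the lower bound in Theorem 2.** Suppose a w.h.p. algorithm has $T+2\le c'\log_q\log n$ for a small constant $c'$. Observation 1 gives a $(T+1)$-round rule with error at most $n^{-1/2}\le\exp(-q^{C(T+2)})$. By Proposition 1, $T+1>c\log e/\log\log e=\Omega(\log s/\log\log s)$. ∎

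## 5 Avoiding Unlikely Events

In the next lemma, the *agents* are either the nodes or the cliques of the network. Each agent has an independent random variable. Every nonempty set $U$ of agents that lies within distance $R$ of some agent may have a *bad event* $E_U$, determined by the variables of $U$. We assume an agent can learn the events within distance $R$ of it in $O(R)$ rounds.

**Lemma 2.** *Suppose $\Pr[E_U]\le\exp(-\mu|U|)$ for all $U$, and at most $N$ agents lie within distance $R$ of any agent. Let $k\ge1$ be an integer with $8N^2k\le\exp(\mu)$.*

*Then in $O(R)$ rounds every agent either chooses a value for its variable or fails. Each agent fails with probability at most $N2^{-k}$. If no agent of $U$ fails, then $E_U$ does not occur.*

*Proof.* Each agent draws $m=Nk$ independent *candidate* values. A *witness* is a set $U$ together with one candidate per agent of $U$, on which $E_U$ occurs.

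Each agent $i$ selects a maximal family of witnesses within distance $R$, no two of which share a candidate. It deletes all candidates in this family. Every agent then chooses one of its undeleted candidates, and fails if there is none. By maximality, the chosen values contain no witness.

A potential family with $j$ candidates in total is described by a sequence of $j$ candidates and the places where the sequence is cut. So there are at most $(2Nm)^j$ of them. Disjoint sets of candidates are independent, so each potential family consists of witnesses with probability at most $\exp(-\mu j)$.

Thus $i$ deletes $k$ or more candidates with probability at most $\sum_{j\ge k}4^{-j}\le2^{-k}$. An agent can lose all $Nk$ candidates only if one of the at most $N$ agents near it deletes $k$ or more. ∎

## 6 The Lower Bound for Robust Algorithms

**Proposition 2.** *For every $r\ge1$ there is a $c_r>0$ such that the following holds for all large $e$. Let $n\ge\exp(2\ln^2s)$ and $T\le c_r\sqrt{\log e/\log\log e}$. Then no $T$-round $r$-robust algorithm for $(\Delta+1)$-coloring on $\mathcal G(s,e)$ has failure probability*
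$$p=\exp\bigl(-s^{\lfloor r/2\rfloor}e^{r}\ln^3s\bigr).$$

*Proof.* Suppose there is such an algorithm. We turn it into a rule that contradicts Proposition 1. The rule draws auxiliary names from a range so large that collisions in a ball are negligible, and outputs $\bot$ if it sees one. So it may break ties freely.

**Few cliques are near a node.** Consider a shortest path from $v$ to another clique. It ends with an external edge and never uses two clique edges in a row. If its length is at most $r$, it has at most $\lfloor r/2\rfloor$ clique edges. Hence $B_r(v)$ meets at most
$$\rho=2^{r+1}s^{\lfloor r/2\rfloor}e^r$$
cliques.

**Risk.** Suppose the IDs and the strings of rounds $1,\dots,t$ are fixed. Let $V_t(v)$ be the largest probability with which the adversary of Definition 1 can still make $v$ fail. This value is determined by the data in $B_{T+1}(v)$, and
$$V_{t-1}(v)=\mathbb E\bigl[\max V_t(v)\bigr].\tag{2}$$
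Here the expectation is over the round-$t$ strings inside $B_r(v)$, and the maximum is over those outside.

**The phases.** Set
$$D=T+r+1,\qquad R=2D,\qquad N=q^{2D+1},\qquad \mu=\ln^2s,\qquad p_t=p^{1-t/(T+1)}.$$
We apply Lemma 2 in phases $0,\dots,T$, with $k$ specified below. Call $v$ *clean* as long as no agent meeting $B_D(v)$ has failed. We maintain that $V_t(v)\le p_t$ for every node that is clean after phase $t$.

In phase 0, the agents are the nodes and each variable is a uniform ID from $[n]$. For two nodes within distance $2D$, the bad event is that their IDs agree. It has probability $1/n\le\exp(-2\mu)$.

For a clean node $v$, the IDs in $B_D(v)$ are then distinct. Since $q^{D+1}\le n$, this ball is part of a legal instance. So $V_0(v)\le p$.

In phase $t\ge1$, the agents are the cliques. The variable of a clique consists of the round-$t$ strings of its nodes. For each clean node $v$, it is bad if the strings inside $B_r(v)$ give $\max V_t(v)>p_t$. By (2) and Markov's inequality, this has probability at most
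$$p_{t-1}/p_t=p^{1/(T+1)}\le\exp(-2\mu\rho),$$
where we used $\ln s\ge2^{r+2}(T+1)$.

This event is determined by the set $U$ of cliques meeting $B_r(v)$. At most $s\rho$ nodes have the same $U$, so the union of their events has probability at most $\exp(-\mu\rho)\le\exp(-\mu|U|)$. Lemma 2 thus preserves the invariant.

After phase $T$, a clean node has $V_T(v)\le p_T<1$. Since $V_T(v)\in\{0,1\}$, it succeeds in the simulated execution. Clean nodes output their simulated colors, and all other nodes output $\bot$.

**Parameters.** Each phase takes $O(D)$ rounds, whatever the value of $k$. So the rule takes $T^*=O(D^2)$ rounds. For small $c_r$ and large $e$, we have $T^*\le c\log e/\log\log e$.

Choose $k=q^{C(T^*+1)+1}$. Then $\ln(8N^2k)=O(D^2\ln s)\le\mu$, as Lemma 2 requires. A node is not clean with probability at most
$$(T+1)N^22^{-k}<\tfrac12\exp(-q^{C(T^*+1)}).$$
This contradicts Proposition 1. ∎

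**Proof of Theorem 1(a).** Decreasing $\delta$ only shrinks the class. So we may assume $\delta\le1/20$ and $\beta(\lfloor r/2\rfloor+r\delta)<1$. Let $s=\lceil\log^\beta n\rceil+1$ and $e=\lfloor s^\delta\rfloor$. Every graph in $\mathcal G(s,e)$ has minimum degree at least $\log^\beta n$.

We have $s^{\lfloor r/2\rfloor}e^r\ln^3s=o(\ln n)$, so $1/n$ is smaller than the probability in Proposition 2. The running time therefore exceeds
$$c_r\sqrt{\log e/\log\log e}=\Omega\bigl(\sqrt{\log\log n/\log\log\log n}\bigr).\qquad∎$$

## 7 Coloring Clique Networks

Fix $\delta\in(0,1/20]$ and consider D1LC on $\mathcal G(s,e)$ with $e\le s^\delta$. Every list has at least $s$ colors. Let $\Psi'_v$ consist of $s$ of them. Set $\mu=s^{1-16\delta}\ge s^{1/5}$ and $\sigma=s^{1-4\delta}/4$.

### 7.1 Two Sampling Tasks

In each task, every agent has $s$ *options* and samples each independently with probability $\alpha$. Each option conflicts with at most $s^\delta$ options, all belonging to other agents.

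| Task | Agents | Options | Conflicting pairs | $\alpha$ |
|---|---|---|---|---|
| 1 | cliques $K$ | nodes of $K$ | endpoints of an external edge | $s^{-4\delta}$ |
| 2 | nodes $v$ | $(v,x)$ with $x\in\Psi'_v$ | $(u,x),(v,x)$ for an external edge $uv$ | $s^{-8\delta}$ |

A *conflict* is a conflicting pair with both options sampled. For each task, set
$$g=\lceil9s^{1+\delta}\alpha^2\rceil,\qquad \tau=4s^{2\delta}g.$$
Then $g\ge s^{1-15\delta}$ in both tasks. The two values of $\tau$ are $\tau_1=O(s^{1-5\delta})$ and $\tau_2=O(s^{1-13\delta})$.

**Lemma 3.** *Let $U$ be a set of agents, and let $F$ be any set of conflicting pairs that each involve an agent of $U$. The probability that $F$ contains at least $2s^\delta g|U|$ conflicts is at most $\exp(-g|U|)$.*

*Proof.* That many conflicts contain $j=g|U|$ pairwise disjoint ones. Since $|F|\le s^{1+\delta}|U|$, the probability is at most $\binom{|F|}{j}\alpha^{2j}\le(3|F|\alpha^2/j)^j\le3^{-j}$. ∎

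We need two further kinds of *shortage* events.

In Task 1, a clique has a shortage if it samples fewer than $2\sigma$ nodes. By a Chernoff bound, this has probability at most $\exp(-\sigma/2)$.

In Task 2, let $X$ be a nonempty subset of a clique with $|X|\le s-\sigma$. It has a shortage if there is a set $Y\subseteq\bigcup_{v\in X}\Psi'_v$ of $|X|-1$ colors such that every $v\in X$ samples at most $\tau_2$ colors outside $Y$.

For fixed $Y$, each node has at least $\sigma$ colors outside $Y$. In expectation it samples at least $s^{1-12\delta}/4\ge2\tau_2$ of them. There are at most $s^{2|X|}$ choices of $Y$. So $X$ has a shortage with probability at most
$$s^{2|X|}\exp\bigl(-|X|s^{1-12\delta}/32\bigr)\le\exp\bigl(-|X|s^{1-13\delta}\bigr).\tag{3}$$

**Lemma 4.** *Consider a collection of cliques with no shortages. Suppose each of their agents keeps all but at most $\tau$ of its sampled options, and no two kept options conflict. Then these cliques can be colored in $O(1)$ rounds.*

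*Proof.* Let $P_K$ be the set of nodes that clique $K$ keeps in Task 1. This is its put-aside set, and $|P_K|\ge2\sigma-\tau_1\ge\sigma$.

Every nonempty $X\subseteq K\setminus P_K$ keeps at least $|X|$ colors in total, since otherwise it would have a shortage. By Hall's theorem, $K$ can give the nodes of $K\setminus P_K$ distinct kept colors. Kept colors do not conflict across external edges.

There are no edges between different put-aside sets. So each clique can then color $P_K$ greedily from the full lists. ∎

### 7.2 A Robust Constant-Round Algorithm

**Algorithm 1.**

1. Sample the options of both tasks.
2. Call a clique *bad* if it has a shortage, or if one of its agents is in more than $\tau$ conflicts.
3. In the other cliques, drop every option that is in a conflict, and color by Lemma 4.

By Lemma 3, (3), and a union bound, a clique is bad with probability at most $\exp(-\mu)$. This event is determined by the samples of the clique and its external neighbors. These nodes lie within distance 2 of every node of the clique.

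If the clique is not bad, all its nodes succeed, whatever the other random bits are. So Algorithm 1 is 2-robust with failure probability $\exp(-s^{1-16\delta})$. Choosing $\delta\le1/20$ with $\beta(1-16\delta)>1$ proves **Theorem 1(b)**. ∎

### 7.3 Coloring the Bad Cliques

**Proof of the upper bound in Theorem 2.** Run Algorithm 1. After the colors of neighbors are removed from their lists, the bad cliques again form a D1LC instance on $\mathcal G(s,e)$. By Fact 2, w.h.p. each of its components has at most $N=s^{O(1)}\log n$ nodes.

We solve both tasks afresh in each component. Let
$$L=\lceil\log_{s^\delta}N\rceil=O(1+\log_s\log n).$$
Call a set $U$ of agents *heavy* if it has at least $2s^\delta g|U|$ internal conflicts.

Apply Lemma 2 with $R=2L+1$ and $k=\lceil4\log_2n\rceil$. The variables are the sampled sets, and the bad events are heaviness and shortages. By Lemma 3 and the shortage bounds, $\Pr[E_U]\le\exp(-\mu|U|)$. Since $s\ge(\log\log n)^6$, we have $\mu\ge s^{1/5}\ge\ln(8N^2k)$.

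So w.h.p. no agent fails. We obtain samples with no shortage and no heavy set within distance $R$ of any agent.

Now peel the agents. Let $U_0$ be the set of all agents. Let $U_{t+1}$ be the set of agents in $U_t$ that have more than $\tau$ conflicts with agents of $U_t$. We claim that $U_L$ is empty.

Suppose $i\in U_L$. Let $W_t$ be the set of agents in $U_t$ that are joined to $i$ by a chain of at most $L-t$ conflicts. Then $W_{t+1}\subseteq W_t$, and each agent of $W_{t+1}$ has more than $\tau$ conflicts inside $W_t$.

The set $W_t$ lies within distance $R$ of $i$, so it is not heavy. Therefore
$$\tfrac12\tau|W_{t+1}|<2s^\delta g|W_t|,$$
which gives $|W_t|>s^\delta|W_{t+1}|$. Hence $|W_0|>s^{\delta L}\ge N$, a contradiction.

Each agent in $U_t\setminus U_{t+1}$ drops the options that are in a conflict with an agent of $U_t$. It loses at most $\tau$ options. Every conflict is resolved, because the agent that is peeled no later than the other drops its option. Lemma 4 now colors all remaining cliques.

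The total running time is $O(L)$. The two failure probabilities can each be made at most $1/(2n)$. ∎
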